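# QUANTUM SPEEDUPS IN LINEAR PROGRAMMING WITHOUT QRAM VIA MULTISCALE CONSTRAINT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast quantum solvers for low-precision linear programming keep their iterates in a quantum random access memory (QRAM). We give a solver that needs none. For $m$ constraints and $n$ variables, it runs in time $\widetilde O(\sqrt{m+n}\,\gamma^2)$ on $\widetilde O(\gamma)$ qubits, using only input queries and one- and two-qubit gates. Here $\gamma=Rr/\varepsilon$, where $\varepsilon$ is the additive error and $R,r$ bound the optimal primal and dual solutions. This improves the time $\widetilde O(\sqrt{m+n}\,\gamma^{2.25})$ stated for multi-Gibbs sampling with QRAM. With $\widetilde O(S)$ qubits, $S\le\gamma$, the time is $\widetilde O(\sqrt{m+n}\,\gamma^3/S)$. A second implementation uses circuits of depth $\widetilde O(D)$ and takes time $\widetilde O((m+n)\gamma/D+\sqrt{m+n}\,\gamma^2)$. For zero-sum games with $m,n\ge1/\varepsilon$, we prove that this tradeoff is optimal up to polylogarithmic factors for all $1\le D\le\varepsilon\sqrt{m+n}$.

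## 1 INTRODUCTION

Linear programming (LP) is a standard model for planning, routing and allocation, and a building block of combinatorial optimization. An instance consists of $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. It asks for the maximum of $c^{\mathsf T}x$ subject to $Ax\le b$ and $x\ge0$.

At low precision, an LP reduces to a zero-sum matrix game, which can be solved without reading the whole matrix. Write $N=m+n+1$. In Grigoriadis & Khachiyan (1995), the authors found an $\varepsilon$-approximate equilibrium in randomized time $\widetilde O(N/\varepsilon^2)$.

Quantum algorithms lower the factor $N$ to $\sqrt N$. Li et al. (2019) obtained time $\widetilde O(\sqrt N/\varepsilon^4)$, and van Apeldoorn & Gilyén (2019) obtained $\widetilde O(\sqrt N/\varepsilon^3)$. Better Gibbs samplers reduced the exponent to $2.5$ (Bouland et al., 2023; Gao et al., 2023). The paper *Quantum Speedups in Linear Programming via Sublinear Multi-Gibbs Sampling*, cited below as [MG], states the exponent $2.25$. More recently, Sannia et al. (2026) gave an algorithm with $\widetilde O(N/\varepsilon^{4/3})$ queries. They also proved a lower bound of $\Omega(\sqrt{N/\varepsilon})$ for $m,n\ge1/\varepsilon$; see also Senge (2026).

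The algorithms with exponents $3$, $2.5$ and $2.25$ assume more than an input oracle. They store about $\varepsilon^{-2}$ sampled indices in a QRAM and read them in superposition at unit cost. Replacing each read by a circuit costs about $\varepsilon^{-2}$ gates, and the feasibility of cheap QRAM is disputed (Jaques & Rattew, 2023). This work removes that assumption while lowering the running time.

### 1.1 OUR RESULT

**Theorem 1.1** (Informal version of Theorem 4.2(a)). *An $\varepsilon$-approximate Nash equilibrium of $A\in[-1,1]^{m\times n}$ can be found without QRAM in time $\widetilde O(\sqrt N/\varepsilon^2)$ on $\widetilde O(1/\varepsilon)$ qubits. For $1\le S\le1/\varepsilon$, time $\widetilde O(\sqrt N/(S\varepsilon^3))$ suffices on $\widetilde O(S)$ qubits.*

No relation between $N$ and $\varepsilon$ is required. Already $\widetilde O(\varepsilon^{-3/4})$ qubits match the time stated in [MG], and polylogarithmically many match that of van Apeldoorn & Gilyén (2019). For $N\ge\varepsilon^{-4/3}$, the time $\widetilde O(\sqrt N/\varepsilon^2)$ is at most the query bound of Sannia et al. (2026). For smaller $N$, their bound exceeds the number of entries.

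**Theorem 1.2** (Informal version of Theorems 4.2(b) and 4.3). *With circuits of depth $\widetilde O(D)$ and no QRAM, the same task takes time $\widetilde O(N/(\varepsilon D)+\sqrt N/\varepsilon^2)$. If $m,n\ge1/\varepsilon$, every algorithm whose circuits have depth $D$ needs $\Omega(N/(\varepsilon D))$ queries.*

In particular, for $N\ge\varepsilon^{-2}$, circuits of polylogarithmic depth achieve time $\widetilde O(N/\varepsilon)$. We claim no lower bound on the number of qubits.

**Theorem 1.3** (Informal version of Corollary 4.4). *Both upper bounds hold for linear programming, with $\gamma=Rr/\varepsilon$ in place of $1/\varepsilon$.*

Table 1: Solvers for games ($\gamma=1/\varepsilon$) and linear programs, omitting polylogarithmic factors

| Approach | Time | Quantum working memory |
|---|---|---|
| Grigoriadis & Khachiyan (1995) | $N\gamma^2$ | none |
| van Apeldoorn & Gilyén (2019) | $\sqrt N\gamma^3$ | QRAM |
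| Bouland et al. (2023) | $\sqrt N\gamma^{2.5}+\gamma^3$ | QRAM |
| Gao et al. (2023) | $\sqrt N\gamma^{2.5}$ | QRAM |
| [MG], as stated † | $\sqrt N\gamma^{2.25}$ | QRAM |
| Sannia et al. (2026) | $N\gamma^{4/3}$ (queries) | coherent access to strategies |
| This work | $\sqrt N\gamma^2$ | $\gamma$ qubits |
| This work | $\sqrt N\gamma^3/S$ | $S\le\gamma$ qubits |
| This work, depth $D$ | $N\gamma/D+\sqrt N\gamma^2$ | $\gamma^2$ qubits |

† We use no result of [MG]. Its up-scaling Lemma 2.4 fails as stated. The rotations encoding the scalars $1/2$ and $(1-\eta)/2$ are $O(\eta)$ apart, whereas unitaries encoding $1$ and $1-\eta$ are $\Omega(\sqrt\eta)$ apart. Hence $O(1)$ queries cannot double an encoded value exactly.

### 1.2 MAIN TECHNIQUES

**Sharing table reads.** Amplitude estimation of a payoff accesses the whole list of sampled columns at every step. We instead cut the list into pieces of size $\widetilde O(1/\varepsilon)$ and turn each piece into a phase. The phases add, so each estimate reads each piece only $\widetilde O(1)$ times. Many estimates can share a read through the sorting networks of Beals et al. (2013). Processing the pieces in sequence saves qubits, and processing them simultaneously saves depth. Accumulating classical data in phases appears in Zhao et al. (2026), and parallel phase accumulation appears in Oshio et al. (2025).

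**Constraint sampling at every time scale.** We play $\widetilde O(1/\varepsilon)$ rounds and never draw Gibbs samples from all rows of a large game. For each dyadic block length, we keep a working set of rows. After each block, violated rows join this set with a probability that doubles with each violation. This follows the reweighting idea of Clarkson (1995); see Objois & Vladu (2025) for a quantum version with QRAM. A union bound over sparse strategies (Althöfer, 1994) shows that few rows join. Every row is then violated in only logarithmically many blocks of each length, which suffices for convergence.

**Playing against the working sets.** We use sleeping experts on dyadic blocks (Freund et al., 1997; Daniely et al., 2015) and an implicit multiplicative weight update (Nemirovski, 2004; Piliouras et al., 2022). As in Gao et al. (2023), each round draws $\widetilde O(1/\varepsilon)$ samples. Dyadic partial sums (Dwork et al., 2010) supply proposals for rejection sampling. Randomly shifted phase estimation (Lu & Lin, 2023; van Apeldoorn et al., 2023), also used by Sannia et al. (2026), makes the estimation noise independent of the value estimated.

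## 2 PRELIMINARIES

### 2.1 NOTATIONS

Let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex. For a vector $\pi$ and a set $Z$, write $\pi(Z)=\sum_{i\in Z}\pi(i)$. The notation $\widetilde O$ hides powers of $\log(N/\varepsilon)$.

A pair $(x,y)\in\Delta_m\times\Delta_n$ is an *$\varepsilon$-equilibrium* of $A$ if its gap $\max_j(A^{\mathsf T}x)_j-\min_i(Ay)_i$ is at most $\varepsilon$.

We use Hoeffding's inequalities in the following form. If $\bar X$ is the average of $n$ independent variables in $[-1,1]$, then
$$\mathbb E\, e^{s(\bar X-\mathbb E\bar X)}\le e^{s^2/(2n)},\qquad \Pr[|\bar X-\mathbb E\bar X|>a]\le2e^{-na^2/2}.\tag{1}$$

### 2.2 QUANTUM COMPUTATION

**Input Model.** Entries have $\widetilde O(1)$ bits and are supplied by the oracle $|i,j,z\rangle\mapsto|i,j,z\oplus A_{ij}\rangle$.

**No QRAM.** A classical randomized computer runs a sequence of circuits made of queries and one- and two-qubit gates. Each circuit starts from $|0\rangle$ and ends by measuring every qubit. The input oracle is the only black box.

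**Complexity Measure.** Time counts all gates, queries and classical operations, including those that write down the circuits. The qubit count and the depth are maxima over the circuits. Gates and queries on disjoint qubits may share a layer.

### 2.3 BASIC QUANTUM ALGORITHMS

**Theorem 2.1** (Parallel lookup; Beals et al., 2013, Theorem 5). *For words of $\widetilde O(1)$ bits, the map*
$$|j_1,\dots,j_S\rangle|y_1,\dots,y_S\rangle|x_1,\dots,x_S\rangle\mapsto|j_1,\dots,j_S\rangle|y_1\oplus x_{j_1},\dots,y_S\oplus x_{j_S}\rangle|x_1,\dots,x_S\rangle$$
*has an explicit circuit on $\widetilde O(S)$ qubits of depth $\widetilde O(1)$.*

**Theorem 2.2** (Hamiltonian simulation; Berry et al., 2015). *Let the Hermitian matrix $H$ be the average of unitaries $V_1,\dots,V_g$. Then $e^{\mathrm itH}$ can be implemented within error $\xi$ by an explicit circuit of size $(1+|t|)\operatorname{polylog}(g(1+|t|)/\xi)$. The size counts ancillas, elementary gates, and controlled calls to $\sum_j|j\rangle\langle j|\otimes V_j$ and its inverse.*

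**Theorem 2.3** (Phase and amplitude estimation; Brassard et al., 2002, Theorems 11 and 12). *Each of the following holds with probability at least $8/\pi^2$.*

- *Phase estimation with $\nu$ control qubits returns a phase in $\mathbb R/\mathbb Z$ within error $2^{-\nu}$.*
- *Amplitude estimation with $O(q)$ calls to a circuit and its inverse returns its acceptance probability $p$ within error $2\pi\sqrt p/q+\pi^2/q^2$.*

**Lemma 2.4** (Amplitude amplification; adapted from Brassard et al., 2002). *Let $s\ge1$. Suppose that $U$ accepts and outputs $i$ with probability $g(i)$, where $\|g\|_1\le s^{-2}$. There is a circuit $\mathsf{Amp}(U,s)$, with $O(s)$ calls to $U^{\pm1}$, that accepts and outputs $i$ with probability $\alpha g(i)$, where $s^2/25\le\alpha\le s^2$.*

*Proof.* Let $s'\ge s/3$ be the largest odd integer at most $s$, and let $\sin^2\theta=\|g\|_1$. Applying $(s'-1)/2$ Grover iterates gives $\alpha=\sin^2(s'\theta)/\sin^2\theta$. Since $s'\theta\le\pi/2$, we have $4s'^2/\pi^2\le\alpha\le s'^2$. ∎

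### 2.4 SYMMETRIC GAMES AND PARAMETERS

The following form of the symmetrization of Gale et al. (1950) is proved in Appendix E.

**Lemma 2.5.** *Let $A\in[-1,1]^{m\times n}$, $\varepsilon\in(0,1/2)$ and $\delta=\varepsilon/160$. There is a matrix $M=-M^{\mathsf T}\in[-1,1]^{N\times N}$ such that any $z\in\Delta_N$ with $Mz\le\delta\mathbf 1$ yields an $\varepsilon$-equilibrium of $A$ by normalizing two subvectors. Each entry of $M$ is computable with $O(1)$ queries and is a multiple of $1/Q$, for an integer $Q=O(1/\varepsilon)$.*

From now on we work with $M$. For a large absolute constant $C$, set
$$\kappa=\lceil C\ln(N/\varepsilon)\rceil,\qquad\xi=e^{-\kappa},\qquad h=\lceil\log_2(8\kappa^3/\delta)\rceil,\qquad T=2^h,\qquad k=\kappa T.$$

A quantity is *negligible* if it is at most $(NT)^{O(1)}e^{-\kappa/2}$, with an exponent independent of $C$. Taking $C$ large makes all negligible quantities below smaller than any prescribed constant. It also ensures $\kappa\ge\max\{4,h,2\log_2N\}$ and $NT\xi\le1$.

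Gate parameters and classical sampling probabilities are computed to $O(\kappa)$ bits. This changes the output law negligibly, so we treat them as exact.

## 3 CONSTRAINT SAMPLING ALGORITHM

We first describe how our circuits access stored data, and then present the sampler.

### 3.1 ESTIMATING PAYOFFS WITHOUT QRAM

**Definition 3.1.** A *table* of length $L$ is a classical array of column indices $X(b,l,j)\in[N]$, where $b\in[J]$, $l\in[L]$, $j\in[w]$ and $Jw\le k$. Its payoff is
$$u_X(b,i)=\sum_{l=1}^L\frac1w\sum_{j=1}^wM_{i,X(b,l,j)}.$$
A *phase gate* multiplies $|c,b,i\rangle$ by $e^{\mathrm i\,ct\,u_X(b,i)}$, where $c\in\{0,1\}$ and $|t|\le6\pi h$. It acts trivially on out-of-range labels. A *phase circuit* acts on $\widetilde O(1)$ qubits and consists of phase gates and one- and two-qubit gates.

Suppose a phase circuit has $q$ gates and its tables have length at most $L$. A *batch* consists of $g$ independent runs of this circuit, possibly on different classical inputs. Its *load* is $qL(g+k)$.

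**Theorem 3.1.** *A batch of load $\mathcal L$ can be executed without QRAM, with $\widetilde O(\mathcal L)$ queries and total variation error $O(\mathcal L\xi)$, in either of the following ways:*

- *(a) on $\widetilde O(S)$ qubits in time $\widetilde O(\mathcal Lk/S)$, for any integer $1\le S\le k$;*
- *(b) on $\widetilde O(Lk)$ qubits in time $\widetilde O(\mathcal L)$, by circuits of depth $\widetilde O(q)$.*

**Lemma 3.2.** *For $L\le T$ and a table $X$ of length at most $L$, there is a phase circuit $\mathsf{Est}_L$ with $\widetilde O(1)$ gates such that, controlled on $|b,i\rangle$, its output is within total variation distance $\xi$ of $u_X(b,i)+\zeta$. The noise $\zeta$ is symmetric, satisfies $|\zeta|\le1/h$, and has a law depending only on $L$ and $w$.*

Both statements are proved in Appendix A.

### 3.2 SAMPLING

In this subsection, assume
$$N\ge27\kappa T^2,\qquad1\le D\le\sqrt{N/(27\kappa T^2)}.\tag{2}$$
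Fix a power of two $L\le T$, and put $J=T/L$ and $\lambda=3\kappa T^2/N$.

A *summary* is a list of $\kappa L^2$ column indices. In step $a\in[J]$, the sampler announces a set of rows $W_a$ and then receives a summary $Y_a$, which may be chosen adaptively. Write
$$\hat u_a(i)=\frac1{\kappa L}\sum_{j\in Y_a}M_{ij}.$$
The interaction is *consistent* if $\hat u_a(i)\le3\kappa+1$ for all $a$ and all $i\in W_a$.

The summaries form a table of length $L$ with $w=\kappa L$ and payoff $\hat u_b(i)$. Summaries not yet received are filled in arbitrarily. Let $\mathsf{Test}(b,i)$ run $\mathsf{Est}_L$ and accept if the result exceeds $3\kappa+2$. Its acceptance probability $f_b(i)$ satisfies
$$f_b(i)\le\xi\ \text{ if }\hat u_b(i)\le3\kappa+1,\qquad f_b(i)\ge1-\xi\ \text{ if }\hat u_b(i)>3\kappa+3.\tag{3}$$
Define $F_a(i)=\sum_{b\le a}f_b(i)$ and $\omega_a(i)=\min\{1,\lambda2^{F_{a-1}(i)}\}$.

**Lemma 3.3.** *There is a phase circuit $\mathsf{Coin}_a$ with $\widetilde O(\sqrt J)$ gates that, controlled on $|i\rangle$, accepts with probability between $\omega_a(i)/2$ and $9\omega_a(i)$.*

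---
**Algorithm 1** $\mathsf{Sample}(L,D)$: constraint sampling at one scale

Let $P_0$ consist of $3\kappa^2T^2$ independent uniform rows. For $a=1,\dots,J$:

1. Announce $W_a=P_0\cup\dots\cup P_{a-1}$ and receive $Y_a$. Stop if $a=J$.
2. Let $U$ prepare a uniform superposition of rows $i$ and run $\mathsf{Test}(a,i)$.
3. If $D\le\sqrt J$, let $U^*=\mathsf{Amp}(U,D)$.
4. Otherwise, let $U'$ run $\mathsf{Amp}(U,\sqrt J)$ and then $\mathsf{Coin}_a$, accepting if both accept. Let $U^*=\mathsf{Amp}(U',D/\sqrt J)$.
5. Run $U^*$ independently $\lceil1250\kappa N/D^2\rceil$ times. Let $P_a$ be the set of accepted rows.

---

**Theorem 3.4.** *Under (2), Algorithm 1 uses phase circuits with $\widetilde O(D)$ gates. Its total load and classical time are $\widetilde O(NT/D)$. Moreover:*

1. *Outside an event of negligible probability, consistency implies that each row $i\in[N]$ has $\hat u_a(i)>3\kappa+3$ for at most $\kappa$ values of $a$.*
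2. *$\mathbb E\big[\,|W_J|\cdot\mathbf 1_{\mathrm{consistent}}\big]=O(\kappa N/D^2)$.*

The proofs are in Appendix B.

## 4 COMPUTING THE NASH EQUILIBRIUM OF ZERO-SUM GAMES

### 4.1 THE SETUP

A *packet* is a list of $k$ indices, identified with its empirical distribution in $\Delta_N$. Round $t\in[T]$ produces a packet $x_t$. For a set $I$ of rounds, let $u_I=\sum_{t\in I}Mx_t$. The packets of $I$ form a table of length $|I|$, with $J=1$, $w=k$ and payoff $u_I$.

A *block* is a dyadic interval $\{(a-1)L+1,\dots,aL\}\subseteq[T]$, where $L$ is a power of two. Before a block $B$ begins, it receives a nonempty working set $W_B\subseteq[N]$. An *expert* is a pair $e=(i,B)$ with $i\in W_B$. It is *active* during $B$.

Let $\tau$ be the largest power of two at most $\min\{T,\sqrt N\}$. Blocks of length $\tau$ are *epochs*. Each expert stores an estimate $\beta(e)$ of its payoff over completed epochs, initially zero. Its score in round $t$ is
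$$s_t(e)=\beta(e)+u_{I(t,B)}(i),$$
where $I(t,B)$ consists of the rounds before $t$ that lie in both $B$ and the epoch of $t$. For a packet $z$, define a distribution on the active experts by
$$p_{t,z}(e)\propto\exp\Big(\tfrac12\big(s_t(e)+(Mz)_i\big)\Big).$$

### 4.2 MULTIPLICATIVE WEIGHT UPDATE ON WORKING SETS

---
**Algorithm 2** Implicit multiplicative weight update

For $t=1,\dots,T$:

1. Obtain $W_B$ for every block $B$ beginning at $t$.
2. Let $z_0$ be any packet. For $\ell=1,\dots,h+2$, draw $k$ independent experts from $p_{t,z_{\ell-1}}$ by Lemma C.1, and let $z_\ell$ be the packet of their rows. Set $x_t=z_{h+2}$.
3. For each block $I$ ending at $t$ with $|I|<\tau$, and each expert $(i,B)$ with $B\supsetneq I$, record one estimate of $u_I(i)$ from $\mathsf{Est}_{|I|}$.
4. If an epoch $I$ ends at $t$, then for each expert $e=(i,B)$ with $B\supsetneq I$, add to $\beta(e)$ the average of $T/\tau$ independent estimates of $u_I(i)$ from $\mathsf{Est}_\tau$.

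Return $\frac1T\sum_tx_t$.

---

**Theorem 4.1.** *For any adaptive choice of working sets, except with negligible probability,*
$$u_B(i)\le3\kappa\qquad\text{for all blocks }B\text{ and all }i\in W_B.$$
*Algorithm 2 uses phase circuits with $\widetilde O(1)$ gates. If at most $K$ experts are active in each round, its total load and classical time are $\widetilde O(\tau T^2+KT^2/\tau)$.*

Letting Algorithm 1 choose the working sets gives the main theorem. Both theorems are proved in Appendix C.

**Theorem 4.2.** *Let $A\in[-1,1]^{m\times n}$, $\varepsilon\in(0,1/2)$ and $N=m+n+1$. An $\varepsilon$-equilibrium can be computed with probability at least $2/3$, without QRAM, within either of the following bounds.*

- *(a) For any integer $1\le S\le\lceil1/\varepsilon\rceil$: $\widetilde O(S)$ qubits, $\widetilde O(\sqrt N/\varepsilon^2)$ queries, and time $\widetilde O(\sqrt N/(S\varepsilon^3))$.*
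- *(b) For any $D\ge1$: depth $\widetilde O(D)$, $\widetilde O(\varepsilon^{-2})$ qubits, and time $\widetilde O(N/(\varepsilon D)+\sqrt N/\varepsilon^2)$.*

The first term in (b) dominates when $D\le\varepsilon\sqrt N$. Appendix D proves that it is necessary.

**Theorem 4.3.** *Let $\varepsilon\le1/10$ and $m,n\ge1/\varepsilon$. Suppose an algorithm finds an $\varepsilon$-equilibrium of every $A\in[-1,1]^{m\times n}$ with probability at least $2/3$, and each of its circuits has at most $D$ layers of queries. Then it makes $\Omega(N/(\varepsilon D))$ queries in the worst case, regardless of its number of qubits and other gates.*

### 4.3 APPLICATION: LINEAR PROGRAM SOLVER

**Corollary 4.4.** *Consider $\mathrm{Opt}=\max\{c^{\mathsf T}x:Ax\le b,\ x\ge0\}$, with query access to $A,b,c$ and all entries in $[-1,1]$. Suppose that optimal primal and dual solutions exist with $\ell_1$-norms at most given bounds $R,r\ge1$. For $\varepsilon\in(0,1/2)$, one can find, with probability at least $2/3$, a vector $x\ge0$ with*
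$$Ax\le b+(\varepsilon/r)\mathbf 1,\qquad|c^{\mathsf T}x-\mathrm{Opt}|\le\varepsilon.$$
*The resources are those of Theorem 4.2, with $\gamma=Rr/\varepsilon$ in place of $1/\varepsilon$.*

The reduction is given in Appendix E.

## A PHASE CIRCUITS AND PAYOFF ESTIMATION

*Proof of Theorem 3.1.* A phase gate is the product over $l\le L$ of the diagonal unitaries $e^{\mathrm itH_l}$, where
$$H_l|c,b,i\rangle=\frac cw\sum_{j=1}^wM_{i,X(b,l,j)}\,|c,b,i\rangle.$$
For $j\in[w]$ and $v\in[2Q]$, let $V_{j,v}$ be diagonal, with entry $+1$ if $v\le Q(1+cM_{i,X(b,l,j)})$ and $-1$ otherwise. For out-of-range labels, use $0$ as the entry of $M$. Then $H_l$ is the average of the $V_{j,v}$.

The controlled selection of $V_{j,v}$ looks up $X(b,l,j)$, computes the entry of $M$, applies a sign, and uncomputes. By Theorem 2.2, each factor can therefore be implemented within error $\xi$ using $\widetilde O(1)$ gates, queries and lookups. These lookups concern only the array $X(\cdot,l,\cdot)$, which has at most $k$ words.

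Now run $S\le k$ copies of the circuit in lockstep, so that all copies access the same array at the same moment. Cut the array into $\lceil k/S\rceil$ chunks of $S$ words. For each chunk, do the following.

1. Write the chunk into ancillas using NOT gates.
2. Use Theorem 2.1 to give each copy, in a scratch register, the word at its address modulo $S$.
3. Let each copy XOR this word into its target if its address belongs to the chunk.
4. Undo steps 2 and 1.

This performs all $S$ lookups exactly, with $\widetilde O(k)$ gates on $\widetilde O(S)$ qubits. For $S=k$, the depth is $\widetilde O(1)$.

(a) Apply the $L$ factors in sequence, reusing ancillas. One group of $S$ runs takes $\widetilde O(qLk)$ gates and $\widetilde O(qLS)$ queries. There are $\lceil g/S\rceil\le(g+k)/S$ groups.

(b) Take $S=k$. To apply a phase gate, fan the label $(c,b,i)$ out to $L$ registers by a tree of CNOT gates. Apply factor $l$ to register $l$, for all $l$ simultaneously, and undo the fan-out. Since the factors are diagonal, this implements their product. For $k$ copies, it takes $\widetilde O(Lk)$ gates and qubits and has depth $\widetilde O(1)$. There are $\lceil g/k\rceil$ groups.

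In both cases at most $\mathcal L$ factors are approximated, and their errors add. ∎

*Proof of Lemma 3.2.* Put $\theta=u_X(b,i)/(8L)\in[-1/8,1/8]$ and $\rho=1/(24Lh)$. The phase $\theta$ belongs to the finite group $\Gamma=(\frac1{8LwQ}\mathbb Z)/\mathbb Z$.

Draw $\varphi$ uniformly from $\Gamma$. Run phase estimation on $\psi=\theta+\varphi$ with $\nu=\lceil\log_2(1/\rho)\rceil$ control qubits, and subtract $\varphi$ from the result. Each controlled phase $e^{2\pi\mathrm i2^a\theta}$, $a<\nu$, is a single phase gate with $t=2\pi2^a/(8L)\le6\pi h$.

Phase estimation outputs $o$ with probability
$$\Big|2^{-\nu}\sum_{y=0}^{2^\nu-1}e^{2\pi\mathrm iy(\psi-o)}\Big|^2,$$
which is invariant under $(\psi,o)\mapsto(-\psi,-o)$. Since $\psi$ is uniform on $\Gamma$, the error $o-\psi\in\mathbb R/\mathbb Z$ has a symmetric law independent of $\theta$. By Theorem 2.3, its size is at most $\rho$ with probability at least $8/\pi^2$.

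Take $O(\kappa)$ independent estimates. Select the first that is within circular distance $2\rho$ of more than half of them, or the first estimate if none qualifies. The selection depends only on pairwise distances. Hence the selected error still has a symmetric law independent of $\theta$.

With probability at least $1-\xi$, more than half of the estimates are within $\rho$ of $\theta$, and then the selected one is within $3\rho\le1/8$. Output $8L$ times its representative in $[-1/2,1/2)$. Whenever the selected error is at most $3\rho$, there is no wraparound and the output error is at most $1/h$. Let $\zeta$ be the output error conditioned on this event.

Finally, generate the shifts by uniform superpositions and defer all measurements. The resulting circuit has $\widetilde O(1)$ gates and qubits. ∎

## B PROOF OF THE SAMPLING ALGORITHM

*Proof of Lemma 3.3.* Write $F=F_{a-1}(i)$. Consider the circuit that chooses $b\in[J]$ uniformly, runs $\mathsf{Test}(b,i)$, and accepts if the test accepts and $b<a$. Its acceptance probability is $F/J$.

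Apply Theorem 2.3 with $q=\Theta(\sqrt{J\kappa})$, $q\ge4\pi\sqrt{J\kappa}$, and take the median of $O(\kappa)$ runs. With probability at least $1-\xi$, this gives $\widetilde F$ with
$$|\widetilde F-F|\le\tfrac12\sqrt{F/\kappa}+\tfrac1{16\kappa}\le\max\{1,F/\kappa\}.$$
Accept with probability $\min\{1,\lambda2^{\lceil\widetilde F\rceil+1}\}$.

Suppose the estimate is accurate. If $F\le\kappa$, the exponent lies in $[F,F+3]$. If $F>\kappa$, the exponent is at least $\kappa$, so both this probability and $\omega_a(i)$ equal $1$. The overall acceptance probability therefore lies between $(1-\xi)\omega_a(i)$ and $8\omega_a(i)+\xi$. The claim follows from $\xi\le\lambda\le\omega_a(i)$. ∎

*Proof of Theorem 3.4.* In both cases $U^*$ has $\widetilde O(D)$ gates. By (2), $k\le N/D^2$. Each step thus has load $\widetilde O(D\cdot L\cdot N/D^2)$, and the $J$ steps together have load $\widetilde O(NT/D)$. The classical work is within the same bound.

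**Sampling intensities.** Let $G=\kappa TL$, the total number of indices in $J$ summaries. Define
$$\pi_0(i)=\lambda,\qquad\pi_a(i)=f_a(i)\,\omega_a(i)\quad(a\ge1),\qquad\Sigma_a(i)=\sum_{b=0}^a\pi_b(i).$$
We claim that
$$\Sigma_a(i)\ge\min\{1,\lambda2^{F_a(i)}\},\qquad\Sigma_a(i)\le2\Sigma_{a-1}(i)\quad(a\ge1).\tag{4}$$
The first inequality holds for $a=0$. Inductively, $\Sigma_a\ge(1+f_a)\omega_a\ge2^{f_a}\omega_a$, which proves it for $a$. The second follows from $\pi_a\le\omega_a\le\Sigma_{a-1}$.

For $0\le a<J$, let $\mathcal I_a$ be the event $\sum_{b=1}^a\|\pi_b\|_1\le3G$. It is determined before $P_a$ is drawn, and it implies $\mathcal I_b$ for $b<a$. Since $\pi_b\ge\lambda f_b$, it also implies
$$\sum_{b=1}^a\|f_b\|_1\le3G/\lambda=N/J.\tag{5}$$

Assume $\mathcal I_a$ with $a\ge1$. Then $U$ accepts with probability at most $1/J$, so Lemma 2.4 applies to it.

- If $D\le\sqrt J$, one run of $U^*$ accepts row $i$ with probability between $D^2f_a(i)/(25N)$ and $D^2f_a(i)/N$.
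- If $D>\sqrt J$, then $U'$ accepts row $i$ with probability between $J\pi_a(i)/(50N)$ and $9J\pi_a(i)/N$. By (2), the total is at most $27GJ/N\le J/D^2$. Lemma 2.4 applies again, and $U^*$ accepts row $i$ with probability between $D^2\pi_a(i)/(1250N)$ and $9D^2\pi_a(i)/N$.

In both cases, and also for $a=0$, every set $Z\subseteq[N]$ satisfies
$$\Pr[P_a\cap Z=\emptyset\mid\text{past}]\le e^{-\kappa\pi_a(Z)}\qquad\text{on }\mathcal I_a.$$
For fixed sets $Z_0,\dots,Z_a$, the variable
$$\prod_{b\le a}\mathbf 1[\mathcal I_b]\;\mathbf 1[P_b\cap Z_b=\emptyset]\;e^{\kappa\pi_b(Z_b)}$$
consequently has expectation at most $1$. Markov's inequality gives
$$\Pr\Big[\mathcal I_a,\ \ P_b\cap Z_b=\emptyset\text{ for all }b\le a,\ \ \sum_{b\le a}\pi_b(Z_b)\ge y\Big]\le e^{-\kappa y}.\tag{6}$$

**Two union bounds.** Let $V_b=\{i:\hat u_b(i)>3\kappa+1\}$, which depends only on $Y_b$. For each $1\le a<J$ and each of the at most $N^G$ possible sequences $(Y_1,\dots,Y_a)$, apply (6) with index $a-1$, threshold $y=G$, and
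$$Z_b=V_{b+1}\cup\dots\cup V_a\qquad(0\le b<a).$$
These events have total probability at most $J(N\xi)^G\le JN\xi$.

Also apply (6) for each $a<J$ and each row $i$, with $y=1$ and every $Z_b=\{i\}$. These events have total probability at most $JN\xi$.

From now on, suppose that none of these events occurs and that the interaction is consistent.

**Every $\mathcal I_a$ holds.** The event $\mathcal I_0$ is trivial. Assume $\mathcal I_{a-1}$, and form the sets $Z_b$ from the actual summaries $Y_1,\dots,Y_a$. Consistency gives $P_b\cap Z_b=\emptyset$ for $b<a$, because $P_b\subseteq W_c$ for every $c>b$.

For $i\in Z_0$, let $c(i)\le a$ be the last index with $i\in V_{c(i)}$. The first union bound gives
$$\sum_{i\in Z_0}\Sigma_{c(i)-1}(i)=\sum_{b<a}\pi_b(Z_b)<G.$$
By (3), $\pi_b(i)\le\xi$ whenever $b\ge1$ and $i\notin V_b$. Hence (4) yields
$$\sum_{b=1}^a\|\pi_b\|_1\le\sum_{i\in Z_0}\Sigma_{c(i)}(i)+NJ\xi\le2G+1\le3G.$$
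This is $\mathcal I_a$.

**Part 1.** Suppose that $\hat u_a(i)>3\kappa+3$ occurs for the $\kappa$-th time at a step $a<J$. By (3), $F_a(i)\ge\kappa/2\ge\log_2N$. Since $\lambda\ge1/N$, (4) gives $\Sigma_a(i)\ge1$. The second union bound then forces $i\in W_{a+1}$. By consistency, there is no later occurrence.

**Part 2.** On $\mathcal I_a$ with $a\ge1$, the conditional expectation of $|P_a|$ is $O(\kappa\|f_a\|_1)$ if $D\le\sqrt J$, and $O(\kappa\|\pi_a\|_1)$ otherwise. By (5) and the definition of $\mathcal I_a$, the expectation of $\sum_{a\ge1}|P_a|\,\mathbf 1[\mathcal I_a]$ is $O(\kappa N/J)$ in the first case and $O(\kappa G)$ in the second. Both are $O(\kappa N/D^2)$, and so is $|P_0|$. The excluded events contribute at most $N\cdot2JN\xi$, which is negligible. ∎

## C PROOF OF THE MAIN THEOREM

Algorithm 2 measures every output of $\mathsf{Est}$. At negligible cost in total variation, we may therefore assume that each output has exactly the ideal law of Lemma 3.2, with fresh noise.

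**Lemma C.1.** *In round $t$, for any packet $z$, one can draw $k$ independent samples from $p_{t,z}$, up to negligible error. The load is $\widetilde O(\tau k)$ and the additional classical time is $\widetilde O(K+k)$.*

*Proof.* The set $I(t,B)$ is a proper prefix of a block, namely the intersection of $B$ with the current epoch. It is thus a disjoint union of at most $h$ blocks whose estimates were recorded in step 3. Adding these estimates to $\beta(e)$ gives a known number $\tilde s(e)$ with $|\tilde s(e)-s_t(e)|\le1$.

Propose $e=(i,B)$ with probability proportional to $\exp(\tilde s(e)/2)$. Run $\mathsf{Est}_\tau$ on the table formed by $z$ and the at most $\tau-1$ packets of $I(t,B)$. Adding $\beta(e)$ gives
$$v=s_t(e)+(Mz)_i+\zeta,\qquad|v-\tilde s(e)|\le3.$$
Accept with probability $\exp((v-\tilde s(e)-3)/2)$, which lies in $[\exp(-3),1]$.

The probability of proposing and accepting $e$ is proportional to
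$$\exp\Big(\tfrac12\big(s_t(e)+(Mz)_i\big)\Big)\cdot\mathbb E\exp(\zeta/2).$$
The last factor is the same for every expert, so accepted proposals have law $p_{t,z}$.

Make $50k$ independent proposals and keep the first $k$ that are accepted. Since $50\exp(-3)>2$, inequality (1) shows that there are enough except with negligible probability. The table depends only on $|B|$, so the proposals form at most $h+1$ batches, each of load $\widetilde O(\tau k)$. ∎

*Proof of Theorem 4.1.* Over all rounds, step 2 costs $\widetilde O(T(\tau k+K))$. Step 3 costs $\widetilde O(|I|(K+k))$ for a block $I$, and hence $\widetilde O(T(K+k))$ in total. Step 4 costs $\widetilde O(\tau(KT/\tau+k))$ in each of the $T/\tau$ epochs. The sum is $\widetilde O(\tau T^2+KT^2/\tau)$.

For correctness, we may assume by Lemma C.1 that the samples are exact.

**The inner loop contracts.** Fix $t$, and let $\bar p_z\in\Delta_N$ be the row marginal of $p_{t,z}$. By (1), except with negligible probability,
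$$\|M(z_\ell-\bar p_{z_{\ell-1}})\|_\infty\le T^{-1/2}\qquad\text{for all }\ell.$$
The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, its derivative in a direction $v$ has $\ell_1$-norm $\mathbb E|v-\mathbb Ev|\le\|v\|_\infty$, with expectations under the softmax distribution.

Thus $\theta_\ell=\|M(z_\ell-z_{\ell-1})\|_\infty$ satisfies $\theta_1\le2$ and $\theta_{\ell+1}\le2T^{-1/2}+\theta_\ell/2$. It follows that
$$\theta_{h+2}\le5T^{-1/2}.\tag{7}$$
Let $\chi_t$ be the indicator that (7) holds in rounds $1,\dots,t$, with $\chi_0=1$. Then $\Pr[\chi_T=0]$ is negligible.

**One round.** For $z\in\mathbb R^N$, define
$$\phi_t(z)=\ln\sum_{e=(i,B)\text{ active}}\exp\Big(\tfrac12\big(s_t(e)+(Mz)_i\big)\Big).$$
This function is convex, with gradient $\frac12M^{\mathsf T}\bar p_z$. Its second derivative in a direction $v$ is at most $\frac14\|Mv\|_\infty^2$. Taking $z=z_{h+1}$ and $p=\bar p_z$, we obtain
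$$\phi_t(z)-\phi_t(0)\le\tfrac12p^{\mathsf T}Mz,\qquad\phi_t(x_t)-\phi_t(z)\le\tfrac12p^{\mathsf T}M(x_t-z)+\tfrac18\theta_{h+2}^2.$$
Put $\Phi_t=\exp\phi_t(0)$ and $\Psi_t=\exp\phi_t(x_t)$. Adding the two inequalities gives
$$\chi_t\Psi_t\le\chi_{t-1}\Phi_t\exp\Big(\tfrac12p^{\mathsf T}Mx_t+\tfrac{25}{8T}\Big).$$

Condition on everything before $x_t$ is drawn. Then $p^{\mathsf T}Mx_t$ is an average of $k$ independent variables in $[-1,1]$. Their mean is $p^{\mathsf T}Mp=0$, by skew-symmetry. Hence (1) gives
$$\mathbb E[\chi_t\Psi_t]\le\exp(4/T)\,\mathbb E[\chi_{t-1}\Phi_t].\tag{8}$$

**Between rounds.** An expert that remains active satisfies $s_{t+1}(e)=s_t(e)+(Mx_t)_i+\nu_t(e)$. The noise $\nu_t(e)$ is zero unless $t$ ends an epoch. In that case, it is an average of $T/\tau$ fresh symmetric variables in $[-1,1]$.

Expiring experts only reduce the potential, and at most $(h+1)N$ new experts enter, each with weight $1$. By (1),
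$$\mathbb E[\chi_t\Phi_{t+1}]\le c_t\,\mathbb E[\chi_t\Psi_t]+(h+1)N,$$
where $c_t=\exp(\tau/(8T))$ at the end of an epoch and $c_t=1$ otherwise. Together with (8) and $\Phi_1\le(h+1)N$, this gives
$$\mathbb E[\chi_t\Psi_t]\le\exp(5)\,(h+1)NT.$$
By Markov's inequality, $\Psi_t\le\exp(\kappa)$ for all $t$, except with negligible probability.

**Conclusion.** At the last round $t$ of $B$, every expert $e=(i,B)$ then has $s_t(e)+(Mx_t)_i\le2\kappa$. The left side equals $u_B(i)$ plus the expert's accumulated noise. This noise is a sum of at most $(T/\tau)^2$ independent symmetric terms, each bounded by $\tau/T$. It is below $-\kappa$ with probability at most $\exp(-\kappa^2/2)$. A union bound over the at most $2NT$ possible experts proves $u_B(i)\le3\kappa$. ∎

*Proof of Theorem 4.2.* We show that, for any $D\ge1$, a vector $z\in\Delta_N$ with $Mz\le\delta\mathbf 1$ can be found by phase circuits with $\widetilde O(D)$ gates. The total load and classical time will be
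$$\widetilde O\big(NT/D+\sqrt N\,T^2\big).\tag{9}$$

**Case 1: $N<27\kappa T^2$.** Run Algorithm 2 with every $W_B=[N]$. Theorem 4.1, applied to $B=[T]$, gives $Mz\le(3\kappa/T)\mathbf 1\le\delta\mathbf 1$. Here $K=(h+1)N$ and $\tau=\widetilde\Theta(\sqrt N)$, so the cost is $\widetilde O(\sqrt N\,T^2)$.

**Case 2: $N\ge27\kappa T^2$.** Now $\tau=T$. Put $D'=\min\{D,\sqrt{N/(27\kappa T^2)}\}$. For each $L\in\{1,2,4,\dots,T\}$, let one instance of $\mathsf{Sample}(L,D')$ supply the working sets of the successive blocks of length $L$.

When the $a$-th such block $B$ ends, draw $\kappa L^2$ indices independently and uniformly from its packets. Pass them to the instance as $Y_a$. Given the packets, $\hat u_a(i)$ has mean $u_B(i)$, and (1) gives
$$\Pr[|\hat u_a(i)-u_B(i)|>1]\le2e^{-\kappa/2}.$$
Thus, except with negligible probability, all summaries are accurate within $1$ on all rows. Together with Theorem 4.1, this makes all $h+1$ interactions consistent.

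Fix a row $i$, and call a block *bad* if $u_B(i)>3\kappa+4$. By Theorem 3.4, at most $\kappa$ blocks of each length are bad. No block of length one is bad.

Start from $[T]$ and repeatedly split bad blocks into their halves. After at most $h\kappa$ splits, we have a partition into at most $1+h\kappa$ blocks, none of them bad. Therefore
$$T\,(Mz)_i=u_{[T]}(i)\le(3\kappa+4)(1+h\kappa)\le8\kappa^3\le\delta T.$$

For the cost, stop the algorithm if more than $K=C'h\kappa N/D'^2$ experts become active, where $C'$ is a large constant. By part 2 of Theorem 3.4 and Markov's inequality, this adds at most $1/10$ to the failure probability. The cost is then $\widetilde O(T^3+KT+NT/D')$, which is within (9).

**Implementation.** All tables have length at most $T$, and both $T$ and $k$ are $\widetilde\Theta(1/\varepsilon)$. For (a), take $D=\sqrt N$ and apply Theorem 3.1(a). For (b), apply Theorem 3.1(b). The implementation error is negligible. The vector $z$ is given by a list of $Tk$ indices, and Lemma 2.5 converts it to an $\varepsilon$-equilibrium. ∎

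## D PROOF OF THE LOWER BOUND

We embed a search problem on $\Omega(N/\varepsilon)$ entries and use the hybrid method of Bennett et al. (1997). Bounds for parallel and bounded-depth search appear in Zalka (1999) and Chen et al. (2023); see also Ambainis et al. (2026). We include an argument that allows both parallel queries and adaptively chosen circuits.

*Proof of Theorem 4.3.* Replacing $A$ by $-A^{\mathsf T}$ if necessary, assume $n\ge m$. Let $s$ be the largest power of two at most $1/(5\varepsilon)$. Then $2\le s\le m/5$.

**The instances.** For $i\le s$, let $A^0_{ii}=-1$ and $A^0_{ij}=-1/s$ for $j>s$. Let all other entries be zero. For each address $b=(i,j)$ with $i\le s<j$, obtain $A^b$ by adding $1$ to that entry. There are $s(n-s)=\Omega(N/\varepsilon)$ such addresses.

Let $\mathcal A$ be the event that the output satisfies $x_i\ge1/s-\varepsilon$ for all $i\le s$. In an $\varepsilon$-equilibrium, every column pays at most the value plus $\varepsilon$ against $x$.

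The uniform strategy on $[s]$ shows that $A^0$ has value at most $-1/s$. Since column $i\le s$ pays $-x_i$, a correct output for $A^0$ implies $\mathcal A$.

For $A^b$, put mass $1/(2s)$ on row $i$ and spread the rest evenly over $[s]\setminus\{i\}$. This shows that the value is at most $-1/(2s)\le-5\varepsilon/2$. Under $\mathcal A$, however, column $j$ pays at least $x_i-1/s\ge-\varepsilon$, so the output is incorrect. Hence
$$\Pr\nolimits_0[\mathcal A]\ge2/3,\qquad\Pr\nolimits_b[\mathcal A]\le1/3\quad\text{for every }b.\tag{10}$$

**One circuit.** Consider a circuit with $q_l$ queries in layer $l\le D$. Let $\psi_0$ and $\psi_b$ be its final states on $A^0$ and $A^b$, and let $\varphi_l$ be its state before layer $l$ on $A^0$. Let $\Pi_{b,l}$ project onto the basis states in which some query of layer $l$ has address $b$.

The two versions of the layer agree on the kernel of $\Pi_{b,l}$. Replacing the layers one at a time gives $\|\psi_0-\psi_b\|\le2\sum_l\|\Pi_{b,l}\varphi_l\|$. Since $\sum_b\Pi_{b,l}\preceq q_lI$, the Cauchy–Schwarz inequality gives
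$$\sum_b\|\psi_0-\psi_b\|^2\le4D\sum_lq_l.\tag{11}$$

**Adaptivity.** Suppose the algorithm makes at most $q$ queries. Include its random coins in the transcript, and treat classical queries as one-query circuits. Fix $b$ and run the algorithm on $A^0$. For the outcome $o_t$ of the $t$-th circuit, put
$$\rho_t=\sqrt{\frac{\Pr_b[o_t\mid\text{past}]}{\Pr_0[o_t\mid\text{past}]}},\qquad d_t=1-\mathbb E_0[\rho_t\mid\text{past}],\qquad\eta_b=\mathbb E_0\sum_td_t.$$
For that circuit, $\mathbb E_0[\rho_t\mid\text{past}]=\sum_o|\langle o|\psi_0\rangle|\,|\langle o|\psi_b\rangle|$. Thus $0\le d_t\le\frac12\|\psi_0-\psi_b\|^2$, and (11) gives $\sum_b\eta_b\le2Dq$.

Moreover, $\mathbb E_0[\rho_t^2\mid\text{past}]\le1$, so $\mathbb E_0[(\rho_t-1)^2\mid\text{past}]\le2d_t$. The martingale $\sum_t(\rho_t-1+d_t)$ therefore has variance at most $2\eta_b$. By the Chebyshev and Markov inequalities, with probability $1-O(\eta_b)$, each of
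$$\Big|\sum_t(\rho_t-1+d_t)\Big|,\qquad\sum_td_t,\qquad\sum_t(\rho_t-1)^2$$
is at most $1/100$.

On such transcripts $|\rho_t-1|\le1/10$, so $\ln\rho_t\ge(\rho_t-1)-(\rho_t-1)^2$. Their likelihood ratio $\prod_t\rho_t^2$ is then at least $e^{-0.06}>0.9$. By (10),
$$1/3\ge0.9\,\big(2/3-O(\eta_b)\big).$$
Hence $\eta_b=\Omega(1)$ for every $b$. Summing over $b$ gives $Dq=\Omega(N/\varepsilon)$. ∎

## E FROM MATRIX ZERO-SUM GAMES TO LINEAR PROGRAMMING

*Proof of Lemma 2.5.* Round the entries of $A$, within error $\varepsilon/4$, to a dyadic grid of spacing $\Theta(\varepsilon)$. Call the result $A'$. Every gap changes by at most $\varepsilon/2$. Put $\bar A_{ij}=(A'_{ij}+3)/4\in[1/2,1]$ and
$$M=\begin{pmatrix}0&-\bar A&\mathbf 1\\ \bar A^{\mathsf T}&0&-\mathbf 1\\ -\mathbf 1^{\mathsf T}&\mathbf 1^{\mathsf T}&0\end{pmatrix}.$$
Write $z=(x',y',v)$, $a=\|x'\|_1$ and $b=\|y'\|_1$. The condition $Mz\le\delta\mathbf 1$ says
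$$\bar Ay'\ge(v-\delta)\mathbf 1,\qquad\bar A^{\mathsf T}x'\le(v+\delta)\mathbf 1,\qquad b\le a+\delta.$$
The first two inequalities give $v\le b+\delta$ and $a\le2v+2\delta$. Hence $1=a+b+v\le4b+5\delta$. Since $\delta\le1/25$, we get $b\ge1/5$, $a\ge4/25$ and $v/b\le6/5$.

The gap of $(x'/a,\,y'/b)$ in $\bar A$ is therefore at most
$$\frac{v+\delta}a-\frac{v-\delta}b=\frac{v(b-a)}{ab}+\frac\delta a+\frac\delta b\le19\delta.$$
Its gap in $A$ is at most $76\delta+\varepsilon/2\le\varepsilon$. ∎

*Proof of Corollary 4.4.* Consider the Lagrangian $\Lambda(x,y)=c^{\mathsf T}x+y^{\mathsf T}(b-Ax)$ on
$$\mathcal X=\{x\ge0:\|x\|_1\le R\},\qquad\mathcal Y=\{y\ge0:\|y\|_1\le2r\}.$$
It is affine in each argument and bounded in absolute value by $5Rr$. Its values on pairs of vertices, divided by $5Rr$, form an $(m+1)\times(n+1)$ game in which the row player chooses $y$. Each entry costs $O(1)$ queries.

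Theorem 4.2 with accuracy $\varepsilon/(5Rr)$ gives $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$ such that
$$\max_{x\in\mathcal X}\Lambda(x,\bar y)-\min_{y\in\mathcal Y}\Lambda(\bar x,y)\le\varepsilon.$$
An optimal primal solution shows that the maximum is at least $\mathrm{Opt}$. The minimum equals $c^{\mathsf T}\bar x-2rv$, where $v=\max\{0,\max_i(A\bar x-b)_i\}$. Hence
$$c^{\mathsf T}\bar x\ge\mathrm{Opt}-\varepsilon+2rv.$$
For an optimal dual solution $y^*$ with $\|y^*\|_1\le r$, we also have
$$c^{\mathsf T}\bar x\le y^{*\mathsf T}A\bar x\le\mathrm{Opt}+rv.$$
Together these give $v\le\varepsilon/r$ and $|c^{\mathsf T}\bar x-\mathrm{Opt}|\le\varepsilon$. ∎
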